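# Polynomial Rates for Bayesian Function Registration at a Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple function registration recovers a common template from curves that have undergone random time warping. When every curve carries a fixed amount of noise, no individual warping can be estimated consistently, and the problem resembles a severely ill-posed deconvolution. We show that its difficulty depends on whether the template is rougher than the warpings. If it is, then for almost every template, a bounded number of moments determines the template, the covariance of the centered log-ratio transformed warpings, and the covariance of any smooth amplitude variation, with Hölder stability. All three can be estimated at a polynomial rate in the number of curves, uniformly over an unknown nonparametric warping law, even from a bounded number of noisy points per curve. The posterior under Gaussian process priors contracts at a polynomial rate for prior-almost every parameter. The threshold is sharp. On its other side, every honest confidence band has at least inverse polylogarithmic width at every nonconstant template, for some warping law.

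**Keywords:** Bayesian registration · time warping functions · centered log-ratio · posterior contraction · method of moments

## 1 Introduction

Curves in functional data analysis often share a pattern but pass through it at different speeds. Function registration aims to recover this pattern, called the template, and to describe the variation in timing (phase) apart from the variation in height (amplitude). Timing is represented by the group of warping functions

$$\Gamma_1=\{\gamma:[0,1]\to[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ 0<\inf\dot\gamma\le\sup\dot\gamma<\infty\}.$$

Classical methods estimate one warping per curve and then average, using landmarks (Kneip and Gasser, 1992) or the Fisher-Rao metric and the square-root velocity function (SRVF) (Srivastava et al., 2011).

Bayesian methods treat the warpings as random and integrate over them (Cheng et al., 2016; Lu et al., 2017; Matuk et al., 2022). Ma and Wu (2024) place Gaussian process priors on the template and on the centered log-ratio (CLR) transform of the warpings, so that the warping covariance can be specified freely. Their work leaves three questions open:

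1. Can the template be recovered from noisy curves? Their consistency result allows only a constant additive error.
2. Can the warping covariance, which they calibrate by eye, be learned from the data?
3. Which property of the priors decides how well this can be done?

Existing results are discouraging. At a fixed noise level, aligning and averaging is in general inconsistent (Devilliers et al., 2017). Even when the warpings are only shifts, the posterior rates of Bontemps and Gadat (2013) for an unknown shift law are logarithmic in the number $n$ of curves.

We answer these questions in terms of two exponents: the Hölder regularity $s$ of the template, and the highest regularity $r$ that the warpings preserve. Firstly, if $s<r$, almost every template can be estimated at a rate $n^{-\kappa}$, together with the phase and amplitude covariances. The warping law may be unknown, non-Gaussian and infinite-dimensional. Secondly, the posterior contracts at such a rate, also when the warping covariance has a hyperprior. Thirdly, the condition $s<r$ is sharp. Under it, there are confidence sets that are valid for all templates and have polynomially small diameter at almost every one. If $s\ge r$, such a guarantee is impossible at every nonconstant template.

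The proof rests on the fact that a short piece of a typical rough template resembles no other piece, while a smoother warping changes it only by a nearly affine change of time. Such a piece is far too weak to be found in one noisy curve. However, its position is approximately a polynomial of *bounded degree* in the noise-free curve, and expectations of polynomials can be estimated through noise. The use of random substrings as anchors comes from average-case trace reconstruction (Holenstein et al., 2008; Peres and Zhai, 2017). Recovery of generic signals from moments is standard in multi-reference alignment (Perry et al., 2019).

Section 2 sets up the model and gives the stability theorem and the estimator. Section 3 treats the posterior and the threshold, and compares our results with earlier ones. Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Multiple function registration with noise

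### 2.1 Time warping and the observation model

The CLR transform and its inverse are (Ma et al., 2024)

$$h=\psi_B(\gamma)=\log\dot\gamma-\int_0^1\log\dot\gamma,\qquad \psi_B^{-1}(h)(t)=\frac{\int_0^te^{h}}{\int_0^1e^{h}}.$$

By Lemma 1 of Ma and Wu (2024), CLR means commute with composition. For a random warping $\gamma$ and fixed $\beta,\beta'\in\Gamma_1$,

$$\mathbb E\psi_B(\gamma)=\psi_B(\beta)\quad\Longrightarrow\quad\mathbb E\psi_B(\gamma\circ\beta')=\psi_B(\beta\circ\beta').\tag{1}$$

We treat both usual actions of a warping at once by writing

$$(f,\gamma)=(f\circ\gamma)\,\dot\gamma^{\rho},\qquad\rho\in\{0,1/2\}.$$

Here $\rho=0$ is the action on original functions and $\rho=1/2$ is the action on SRVFs.

For $u=j+v$ with an integer $j\ge0$ and $0<v\le1$, let $\|f\|_u$ be the sum of the supremum norms of $f,\dots,f^{(j)}$ and the $v$-Hölder constant of $f^{(j)}$. The corresponding space is $C^u$. The $\mathbb L^2$ norm is written $\|\cdot\|$. Fix $\alpha>0$. Warpings with $h\in C^\alpha$ preserve $C^u$ for all $u\le r$, where

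$$r=\alpha+1-2\rho.$$

The noise-free curves are

$$V_i=(g+X_i,\ \gamma_i^{-1}),\qquad i=1,\dots,n.\tag{2}$$

Here $g$ is the template, $X_i$ is an amplitude variation, and the pairs $(\gamma_i,X_i)$ are i.i.d. with law $\Lambda$. Let $\mathcal W(A)$ be the class of all laws satisfying

$$\mathbb E\psi_B(\gamma)=0,\qquad\mathbb EX=0,\qquad\mathbb Ee^{H^2/A^2}\le2,\quad\text{where }H=\|\psi_B(\gamma)\|_\alpha+\|X\|_r.$$

The variables $\gamma$ and $X$ may be dependent, and $X=0$ is allowed. By Fernique's theorem, centered Gaussian processes $h$ and $X$ with paths in $C^\alpha$ and $C^r$ qualify for some $A$. The parameter space is

$$\Theta=\Theta(R,A)=\{\theta=(g,\Lambda):\|g\|_s\le R,\ \Lambda\in\mathcal W(A)\}.$$

We consider two observation schemes with a fixed $\sigma>0$.

- **(W) White noise.** We observe $dY_i(t)=V_i(t)\,dt+\sigma\,dW_i(t)$, where the $W_i$ are standard Brownian motions.
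- **(S) Sparse sampling.** For a fixed $k$ and $l=1,\dots,k$, we observe $t_{il}\sim U(0,1)$ and $Y_{il}=V_i(t_{il})+\sigma\varepsilon_{il}$, where $\varepsilon_{il}\sim\mathcal N(0,1)$.

All noise and design variables are independent of each other and of the curves. The SRVF action is unitary, so (W) with $\rho=1/2$ and $X=0$ is the continuous-time form of the model in Section 4 of Ma and Wu (2024).

Let $C_h$ and $C_X$ be the covariance kernels of $\psi_B(\gamma)$ and $X$. Our loss is

$$\mathcal D(\theta,\theta_0)=\|g-g_0\|_\infty+\|C_h-C_{h,0}\|_\infty+\|C_X-C_{X,0}\|_\infty.$$

### 2.2 Landmarks of a rough template

Until Section 3.2 we assume $0<s<r$. Put

$$s_1=\min(s,1),\quad\alpha_1=\min(\alpha,1),\quad\tau=\min(r-s,\ s_1\alpha_1),\quad\eta=\frac{\tau}{100(s+1)^2}.$$

A *filter* is a measurable function $\phi:[0,1]\to[-1,1]$ orthogonal to all polynomials of degree less than $r$. The response of $f$ on an interval $I=[b,b+a]\subset[0,1]$ is

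$$\langle f,\phi_I\rangle=a^\rho\int_0^1f(b+au)\phi(u)\,du.$$

Responses of a $C^s$ template are $O(|I|^{s+\rho})$. The next lemma, proved in Appendix A, shows that warping transports them with an error of smaller order. Clerc and Mallat (2003) use a related transport of wavelet coefficients for stationary processes.

**Lemma 1.** *There is $C=C(s,\alpha,R)$ such that, for every $\theta\in\Theta$, every filter $\phi$ and every interval $I$, the curve $V$ in (2) satisfies*

$$|\langle V,\phi_{\gamma(I)}\rangle-\langle g,\phi_I\rangle|\le Ce^{CH}|I|^{s+\rho+\tau}.$$

**Definition 1.** A template $g$ has a *$\delta$-landmark* at $x$ if there is a filter $\phi$ such that

- **(L1)** $p:=\sup_{|I|\le\delta}|\langle g,\phi_I\rangle|\ge\delta^{s+\rho+\tau/2}$;
- **(L2)** $|\langle g,\phi_I\rangle|\le\delta^\eta p$ whenever $|I|\le\delta$ and $I\not\subset[x-\delta^{1+4\eta},x+\delta^{1+4\eta}]$.

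We call $g\in C^s$ *textured* if, for all sufficiently small $\delta=2^{-j}$, it has a $\delta$-landmark at every $x\in[0,1]$.

This property holds almost surely under any Gaussian prior that is not much smoother than $C^s$.

**Assumption 1.** The template is a Gaussian process with arbitrary mean and with paths in $C^s$. Its reproducing kernel Hilbert space $\mathbb H$ contains $C_c^\infty(0,1)$. On that subspace, $\|\cdot\|_{\mathbb H}$ is at most a constant times the $\mathbb L^2(\mathbb R)$ Sobolev norm of order $s+\eta+1/2$.

**Proposition 1.** *Under Assumption 1, $g$ is textured almost surely.*

The proof is in Appendix B.

**Remark 1:** A Matérn process of smoothness $s_0$ has paths in $C^s$ for all $s<s_0$, and its space $\mathbb H$ is the Sobolev space of order $s_0+1/2$. Hence every Matérn process with $s_0<r$ satisfies Assumption 1, with $s$ slightly below $s_0$. Since the mean is arbitrary, every function in $C^s$ becomes textured after an arbitrarily small Gaussian perturbation. This is what we mean by "almost every template".

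### 2.3 Mathematical theory on registration with finitely many moments

Let $\mathcal M_j^\theta(t_1,\dots,t_j)=\mathbb E_\theta[V(t_1)\cdots V(t_j)]$. Our main result, proved in Appendix C, inverts the moment map at a textured template.

**Theorem 1.** *Let $s<r$. There are an integer $M$ and an exponent $\kappa_0>0$, depending only on $(s,\alpha,\rho)$, with the following property. For every textured $g_0$ with $\|g_0\|_s\le R$ there is a constant $C_0$ such that*

$$\mathcal D(\theta,\theta_0)\le C_0\Big(\max_{j\le M}\|\mathcal M_j^\theta-\mathcal M_j^{\theta_0}\|\Big)^{\kappa_0}$$

*for all $\theta\in\Theta$ and all $\theta_0=(g_0,\Lambda_0)$ with $\Lambda_0\in\mathcal W(A)$.*

The competing template need not be textured, and $M$ does not grow with the desired accuracy. This leads to a procedure that never aligns an individual curve.

**Estimation Algorithm:** In scheme (S), assume $k\ge M$.

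1. Split $[0,1]$ into $N_n=\lceil n^{1/(8M+8)}\rceil$ equal bins, and set $\epsilon_n=N_n^{-s_1/4}$.
2. For a bin $U$ and $l\le M$, let $y_{il}(U)=N_n\int_UdY_i$ in (W), and $y_{il}(U)=N_nY_{il}\mathbf 1\{t_{il}\in U\}$ in (S).
3. For $j\le M$, let $\hat{\mathcal M}_j=\frac1n\sum_{i=1}^n\prod_{l=1}^jy_{il}(U_l)$ on each product $U_1\times\dots\times U_j$ of distinct bins, and $\hat{\mathcal M}_j=0$ elsewhere.
4. Return the set $\mathcal C_n=\{\theta\in\Theta:\max_{j\le M}\|\mathcal M_j^\theta-\hat{\mathcal M}_j\|<\epsilon_n\}$ and an element $\hat\theta_n$ of it.

For measurability, take $\hat\theta_n$ to be the first member of $\mathcal C_n$ in a fixed sequence whose moments are dense among those of $\Theta$. If $\mathcal C_n$ is empty, take any fixed value.

**Theorem 2.** *Let $s<r$, and consider (W), or (S) with $k\ge M$. There is $\kappa>0$, depending only on $(s,\alpha,\rho)$, such that the following hold.*

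1. *$\sup_{\theta\in\Theta}P_\theta(\theta\notin\mathcal C_n)\le Cn^{-3/2}$.*
2. *If $g_0$ is textured and $\|g_0\|_s\le R$, then for all large $n$, with $\theta_0=(g_0,\Lambda_0)$,*

$$\inf_{\Lambda_0\in\mathcal W(A)}P_{\theta_0}\Big(\theta_0\in\mathcal C_n\ \text{ and }\ \sup_{\theta\in\mathcal C_n}\mathcal D(\theta,\theta_0)\le n^{-\kappa}\Big)\ge1-Cn^{-3/2}.$$

*In particular, for every such $\theta_0$, almost surely $\mathcal D(\hat\theta_n,\theta_0)\le n^{-\kappa}$ for all large $n$.*

The proof is in Appendix D.

## 3 Effects of the prior

### 3.1 Templates rougher than the warpings

The posterior achieves the same rate without knowledge of $R$, $A$ or the landmarks. The proof, in Appendix D, combines Theorem 1 with the martingale argument of Doob (1949).

**Theorem 3.** *In the setting of Theorem 2, let $\Pi$ be a prior on $(g,\Lambda)$ under which $g$ satisfies Assumption 1 and $\Lambda\in\bigcup_A\mathcal W(A)$ almost surely. Then for $\Pi$-almost every $\theta_0$,*

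$$\Pi\big(\mathcal D(\theta,\theta_0)>n^{-\kappa}\mid\text{the first }n\text{ observed curves}\big)\to0\qquad P_{\theta_0}\text{-almost surely}.$$

This covers a fixed warping prior $h\sim GP(0,C_h)$. It also covers any hyperprior on covariances whose processes have $C^\alpha$ paths, in which case the posterior learns the whole kernel $C_h$.

**Remark 2:** Ma and Wu (2024) use Gaussian-smoothed covariances, finite smooth bases, and exponential covariances. The first two give $h\in C^\alpha$ for every $\alpha$, so Theorem 3 applies to every Matérn template prior. The third gives $h\in C^\alpha$ for $\alpha<1/2$. The theorem then applies for $s_0<3/2$ on original functions and for $s_0<1/2$ on SRVFs.

### 3.2 Templates at least as smooth as the warpings

If the template lies in $C^r$, a warping can create or erase its fine details. The next theorem shows that Hölder stability then fails. It holds for all $s>0$ and for both schemes, with any fixed $k$.

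**Theorem 4.** *Let $g_0\in C^{\max(s,r)}$ be nonconstant, with $\|g_0\|_s<R$. There are a constant $K_0=K_0(s,\alpha,\rho)$ and, for all large $n$, parameters $(g_0,\Lambda_n)$ and $(g_n,\Lambda_n')$ in $\Theta$, both with $X=0$, such that*

$$\|g_n-g_0\|_\infty\ge(\log n)^{-K_0},$$

*while the total variation distance between the two laws of the $n$ observed curves tends to zero.*

The proof, in Appendix E, uses priors with matching moments in the manner of Lepski et al. (1999).

Call a confidence band for $g$ *honest* if its coverage is at least $0.95$ at every $\theta\in\Theta$ for large $n$. Under $(g_0,\Lambda_n)$, an honest band contains both $g_0$ and $g_n$ with probability at least $0.9-o(1)$. Theorems 2 and 4 therefore give the following dichotomy for templates with $\|g_0\|_s<R$.

| Regime | Width of honest bands, in the worst case over $\Lambda\in\mathcal W(A)$ |
|---|---|
| $s<r$ | One band has width $O(n^{-\kappa})$ at almost every template. |
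| $s\ge r$ | Every band has width at least $(\log n)^{-K_0}$ at every nonconstant template. |

Every Hölder ball contains smooth nonconstant functions. Thus Theorem 4 also shows that the minimax rate over $\Theta$ is never polynomial, so the exceptional templates in Theorem 2 cannot be removed.

### 3.3 Comparison with previous results

**With nonparametric registration:** The consistency results of Srivastava et al. (2011) and Ma and Wu (2024) allow only constant errors, and that of Wu (2026) is noise-free. Chakraborty and Panaretos (2021) allow measurement error, but their grids become dense, so each curve is recovered in the limit. They also show that identifiability can fail once the aligned curves have rank two. Theorem 1 shows that, around a textured template, smooth amplitude variation of any rank leaves the template and both covariances identifiable.

**With fixed-noise deformation models:** Allassonnière et al. (2007) prove consistency in a finite-dimensional model. Bigot and Gadat (2010) obtain polynomial rates for shifts with a known, ordinary smooth density. Moment methods handle unknown shift laws (Al-Ghattas et al., 2025), and estimate the power spectrum under shifts and dilations (Hirn and Little, 2021). In all these works the deformations form a finite-dimensional family. To our knowledge, Theorems 2 and 3 give the first polynomial rates at fixed noise for infinite-dimensional random warpings.

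## 4 Discussion

We have shown that a typical template can be learned at a polynomial rate, together with the phase and amplitude covariances, from curves that cannot individually be aligned. The condition is that the template be rougher than the warpings. For an unknown warping law this condition is sharp.

Several questions remain. Firstly, our $M$ is large and our $\kappa$ is small. We have not found their optimal values, and the results should not be read as guarantees for moderate samples. Secondly, we make no claim about the cost of computing $\mathcal C_n$ or of sampling the exact posterior. Finally, the warping laws in Theorem 4 are not Gaussian. It is open whether a known Gaussian law restores polynomial rates when $s\ge r$.

## A Proof of Lemma 1

Unless stated otherwise, constants $C,c>0$ depend only on $s,\alpha,\rho,R,A,\sigma$. We write $u\lesssim v$ for $u\le Ce^{CH}v$. Every moment of $e^{CH}$ is bounded uniformly over $\mathcal W(A)$.

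We have $|\log\dot\gamma|\le2H$. The chain and product rules give $\|\gamma^{\pm1}\|_{1+\alpha}\lesssim1$ and $\|(f,\gamma^{\pm1})\|_u\lesssim\|f\|_u$ for $u\le r$. In particular $\|V\|_s\lesssim1$.

Two bounds on responses will be used repeatedly. Subtracting a Taylor polynomial gives

$$|\langle f,\phi_I\rangle|\le C\|f\|_u|I|^{u+\rho},\qquad0<u\le r.\tag{3}$$

If corresponding endpoints of $I$ and $I'$ differ by at most $e\le1$, the definition gives

$$|\langle f,\phi_I\rangle-\langle f,\phi_{I'}\rangle|\le C\|f\|_s\,e^{s_1/2}.\tag{4}$$

Now let $I=[y,y+a]$, and let $\ell$ be the affine map agreeing with $\gamma$ at the endpoints of $I$. Then

$$\langle V,\phi_{\gamma(I)}\rangle=\langle(V,\ell),\phi_I\rangle,\qquad g=(V,\gamma)-X.$$

On $I$ we have $|\gamma-\ell|\lesssim a^{1+\alpha_1}$ and $|\dot\gamma^\rho-\dot\ell^\rho|\lesssim a^{\alpha_1}$.

Write $V=P+E$, where $P$ is the Taylor polynomial of $V$ at $\gamma(y)$ of degree $\lceil s\rceil-1$. The filter annihilates $(P,\ell)$. The $C^r$ norms of $(P,\gamma)$ and $X$ are $\lesssim1$, so by (3) their responses are $\lesssim a^{r+\rho}$.

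On $\gamma(I)$ the remainder satisfies $|E|\lesssim a^s$ and $|E(t)-E(t')|\lesssim a^{s-s_1}|t-t'|^{s_1}$. Hence, on $I$,

$$|(E,\gamma)-(E,\ell)|\lesssim a^{s+\alpha_1}+a^{s-s_1+s_1(1+\alpha_1)}\lesssim a^{s+s_1\alpha_1}.$$

The total error is $\lesssim a^{r+\rho}+a^{s+\rho+s_1\alpha_1}\lesssim a^{s+\rho+\tau}$. None of these constants involves $A$ or $\sigma$. $\square$

## B Proof of Proposition 1

Fix $R$. Constants may here depend on the prior. Call an event *negligible* if its probability is smaller than every power of $\delta$ as $\delta\to0$.

Split $[0,1]$ into intervals of length $d=1/\lceil\delta^{-1-8\eta}\rceil$, and fix one of them, $Q=[t_0,t_0+d]$. Let $N=\lceil\delta^{-40(s+1)\eta}\rceil$ and $l=d/N$. Fix a nonzero filter $\varphi\in C_c^\infty(0,1)$, and put $\varphi_j(t)=\varphi((t-t_0)/l-j)$ for $0\le j<N$.

**Step 1: splitting off independent details.** The Sobolev norm of order $u\ge0$ of $\sum_ja_j\varphi_j$ is at most $Cl^{1/2-u}|a|$, where $|a|$ is the Euclidean norm. This holds for integer $u$ because the supports are disjoint, and for other $u$ by interpolation.

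Thus, with $\omega=cl^{s+\eta}$, the map $a\mapsto\omega\sum_ja_j\varphi_j$ is a contraction from $\mathbb R^N$ to $\mathbb H$. So is its adjoint. By the reproducing property, this says that the prior covariance minus $\omega^2\sum_j\varphi_j\otimes\varphi_j$ is positive semidefinite. We may therefore realize the template as

$$g=g'+Z,\qquad Z=\omega\sum_j\zeta_j\varphi_j,$$

where the $\zeta_j$ are i.i.d. $\mathcal N(0,1)$ and independent of the process $g'$.

Outside a negligible event, $\max_j|\zeta_j|\le\log(1/\delta)$ and $\sum_j|\zeta_j|\ge N/2$. Then $\|Z\|_s\le Cl^\eta\log(1/\delta)\le1$ for small $\delta$, so $\|g\|_s\le R$ implies $\|g'\|_s\le R+1$.

Define the filter $\phi(u)=\sum_j\operatorname{sign}(\zeta_j)\varphi(Nu-j)$, and let $p_0=d^\rho\omega$. Our choices give

$$p_0\ge c\,\delta^{s+\rho+8(s+1)\eta}N^{-s-\eta}\ge c\,\delta^{s+\rho+0.48\tau}.\tag{5}$$

**Step 2: the response of $g'$ is uniformly small.** If $I_0,\dots,I_{N-1}$ are the equal parts of $I$, then

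$$\langle g',\phi_I\rangle=N^{\rho-1}\sum_j\operatorname{sign}(\zeta_j)\langle g',\varphi_{I_j}\rangle.$$

Condition on $g'$ with $\|g'\|_s\le R+1$. For $|I|\le\delta$, each of the $N$ terms on the right is at most $C\delta^{s+\rho}N^{-s-1}$ in absolute value, by (3). Apply Hoeffding's inequality to all $I$ with endpoints on a grid of mesh $\delta^{C'}$, and use (4), with $C'$ large, for the other intervals. Outside a negligible event,

$$\sup_{|I|\le\delta}|\langle g',\phi_I\rangle|\le2\delta^{s+\rho}N^{-s-1/2}\log(1/\delta)\le Cp_0\delta^{2\eta}\log(1/\delta).\tag{6}$$

The last inequality uses (5) and $N^{\eta-1/2}\le N^{-1/4}\le\delta^{10(s+1)\eta}$.

**Step 3: the response of $Z$ is localized.** We have

$$\langle Z,\phi_Q\rangle=p_0\|\varphi\|^2N^{-1}\sum_j|\zeta_j|\ge cp_0.$$

With (5) and (6), this gives $p\ge cp_0/2$ and hence (L1) for small $\delta$.

Let $x\in Q$ and let $I$ be as in (L2). If $I$ misses $Q$, the response of $Z$ is zero. Otherwise $|I|\ge\delta^{1+4\eta}-d$, and

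$$|\langle Z,\phi_I\rangle|\le|I|^{\rho-1}\int|Z|\le p_0(d/|I|)^{1-\rho}\log(1/\delta)\le Cp_0\delta^{2\eta}\log(1/\delta).$$

With (6), this gives (L2).

Consider the event that $\|g\|_s\le R$ and none of the $2^N$ sign filters gives a $\delta$-landmark at all points of $Q$. It depends on $g$ alone, and we have shown that it is negligible, uniformly in $Q$. Take a union over the $1/d$ intervals $Q$, apply the Borel–Cantelli lemma along $\delta=2^{-j}$, and let $R\to\infty$. $\square$

## C Proof of Theorem 1

Write $\Delta=\max_{j\le M}\|\mathcal M_j^\theta-\mathcal M_j^{\theta_0}\|$. We will find $M$, $K$ and $c_*>0$, depending only on $(s,\alpha,\rho)$, such that for all small $\delta$ at which $g_0$ has a landmark at every point,

$$\Delta\le\delta^K\quad\Longrightarrow\quad\mathcal D(\theta,\theta_0)\le C\delta^{c_*}.\tag{7}$$

This proves the theorem with $\kappa_0=c_*/K$. For small $\Delta>0$, choose a dyadic $\delta$ with $(\delta/2)^K<\Delta\le\delta^K$. For $\Delta=0$, let $\delta\to0$. For the remaining $\Delta$, use that $\mathcal D$ is bounded on $\Theta\times\Theta$.

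Let $(V,\gamma,X)$ be drawn under $\theta$, and $(V_0,\gamma_0,X_0)$ under $\theta_0$. Every estimate proved for $\theta$ also applies to $\theta_0$. Put $\epsilon=\delta^{\eta/2}$ and $\Omega=\{H\le(\log(1/\delta))^{2/3}\}$. On $\Omega$ we have $Ce^{CH}=\delta^{-o(1)}$, and $P(\Omega^c)$ is smaller than every power of $\delta$. So a random variable that is $\lesssim\delta^{-C}$ has $L^8(P)$ norm $O(\delta)$ when restricted to $\Omega^c$.

### Step 1: a polynomial landmark detector

Give the set of intervals $I=[b,b']$ the measure $\lambda(dI)=db\,db'/(b'-b)^2$, and write $b(I)$ for the left endpoint. Define

$$\mathcal I=\{\delta^3\le|I|\le\delta^{1+\eta}\},\qquad\mathcal J=\{\delta^{5/2}\le|I|\le\delta^{1+2\eta}\},$$

$$\mathcal G=\{I\in\mathcal I:\ |I|\le\delta^2\text{ or }|I|\ge\delta^{1+3\eta}\}.$$

Then $\lambda(\mathcal I)\le\delta^{-3}$. On $\Omega$ we have $\mathcal I\setminus\mathcal G\subset\gamma(\mathcal J)\subset\mathcal I$.

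Fix $x$, and let $\phi$ and $p$ belong to the landmark of $g_0$ at $x$. For a function $f$, put $a_f(I)=\langle f,\phi_I\rangle/p$. By Lemma 1 and (L1),

$$|a_V(\gamma(I))-a_g(I)|\le\delta^\eta\qquad\text{on }\Omega,\text{ for }|I|\le\delta.\tag{8}$$

By (3), (L1) and $\tau\le s$,

$$|a_f(I)|\le C\|f\|_s\,\delta^{\tau/2}\qquad\text{for }|I|\le\delta^2.\tag{9}$$

Let $c_0=2(s+2)/s_1$, let $m$ be the least even integer with $\eta m\ge4c_0+8$, and set $M=8m$. Let $Z=\int_{\mathcal J}a_{g_0}^m\,d\lambda$.

To bound $Z$ from below, choose $I_0$ with $|I_0|\le\delta$ and $|a_{g_0}(I_0)|\ge3/4$. By (9) and (L2), $\delta^2<|I_0|\le2\delta^{1+4\eta}$. Move each endpoint inward by at most $\delta^{c_0}$. The new interval lies in $\mathcal J$, and $|a_{g_0}|\ge1/2$ on it, by (4) and $p\ge\delta^{s+1}$. Therefore

$$Z\ge2^{-m}\delta^{2c_0},\qquad Z^{-1}\epsilon^m\lambda(\mathcal I)\le C\delta.\tag{10}$$

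Define the nonnegative measures

$$\mu_f=Z^{-1}a_f^m\,\mathbf 1_{\mathcal I}\,\lambda,\qquad\nu_g=Z^{-1}a_g^m\,\mathbf 1_{\mathcal J}\,\lambda.$$

We write $|\cdot|$ for the total variation norm of a measure. The measure $\nu_g$ is deterministic, and $\nu_{g_0}$ is a probability measure. By (L2) and (10),

$$\int|b(I)-x|\,\nu_{g_0}(dI)\le C\delta.\tag{11}$$

We will use functionals of the form

$$\Phi(f)=\int F(I_1,\dots,I_q)\prod_{i\le j}\bar f(I_i)\prod_{i\le q}\mu_f^{x_i}(dI_i).\tag{12}$$

Here $|F|\le1$, $0\le j\le q$, $qm+j\le M$, $\bar f(I)$ is the average of $f$ over $I$, and the superscript shows the landmark used.

Such a functional equals $\langle T,f^{\otimes(qm+j)}\rangle$ for a deterministic kernel $T$. For $I\in\mathcal I$, the linear forms $f\mapsto a_f(I)$ and $f\mapsto\bar f(I)$ have norm at most $\delta^{-s-3}$ on $\mathbb L^2$. Together with (10), this gives $\|T\|\le\delta^{1-K}$ for small $\delta$, where $K=M(s+3)+16c_0+26$. From now on assume $\Delta\le\delta^K$. Then

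$$|\mathbb E\Phi(V)-\mathbb E\Phi(V_0)|\le\delta.\tag{13}$$

### Step 2: the detector moves with the warping

Work on $\Omega$. By the mean value theorem, the pullback of $\lambda$ under $I\mapsto\gamma(I)$ has, on $\mathcal J$, the density

$$\frac{\dot\gamma(b)\dot\gamma(b')(b'-b)^2}{(\gamma(b')-\gamma(b))^2}=1+O(H\delta^{\alpha_1})=1+O(\epsilon)$$

with respect to $\lambda$. If $|a_g(I)|\ge\epsilon$, then (8) gives $a_V(\gamma(I))^m=(1+O(\epsilon))a_g(I)^m$. Otherwise both powers are $O(\epsilon^m)$, and by (10) such intervals contribute $O(\delta)$. Writing $\gamma_*$ for the pushforward, we obtain

$$|\mu_V-\gamma_*\nu_g|\le C\epsilon(1+|\nu_g|)+\mu_V(\mathcal G)\qquad\text{on }\Omega.\tag{14}$$

We first bound the last term under $\theta_0$. On $\Omega$ we have $|a_{V_0}|\le2\delta^\eta$ on $\mathcal G$. For the short intervals this follows from (9). The long intervals have preimages of length in $(2\delta^{1+4\eta},\delta]$, so (L2) and (8) apply. By (10), $\mathbb E\mu_{V_0}(\mathcal G)^8\le C\delta$. By (13), also $\mathbb E\mu_V(\mathcal G)^8\le C\delta$. Since $\delta^{1/8}\le\epsilon$, the left side of (14) has $L^8(P)$ norm at most $C\epsilon(1+|\nu_g|)$.

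Under $\theta_0$ this gives $\mathbb E|\mu_{V_0}|=1+O(\epsilon)$. By (13), $\mathbb E|\mu_V|=1+O(\epsilon)$, and hence $|\nu_g|=1+O(\epsilon)$. With $\bar\nu_g=\nu_g/|\nu_g|$, we conclude that

$$\big(\mathbb E|\mu_V-\gamma_*\bar\nu_g|^8\big)^{1/8}\le C\epsilon.\tag{15}$$

### Step 3: the competing template responds at a single place

Take $q=2$, $j=0$ and $F=|b(I_1)-b(I_2)|$ in (12), with $x_1=x_2=x$. By (11) and (15), $\mathbb E\Phi(V_0)\le C\epsilon$. By (13) and (15),

$$\iint\mathbb E\big|\gamma(b(I_1))-\gamma(b(I_2))\big|\,\bar\nu_g(dI_1)\bar\nu_g(dI_2)\le C\epsilon.$$

Now $\mathbb E|\gamma(b)-\gamma(b')|\ge|b-b'|\,\mathbb Ee^{-2H}\ge c|b-b'|$. Hence there is a deterministic point $\beta(x)\in[0,1]$ with

$$\int|b(I)-\beta(x)|\,\bar\nu_g(dI)\le C\epsilon.\tag{16}$$

### Step 4: the two models agree up to one deterministic warping

Call $F:[0,1]^4\to[-1,1]$ *admissible* if $|F(b)-F(b')|\le\sum_i|b_i-b_i'|^{1/2}$. For such $F$ and $j\in\{0,1,2\}$, put

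$$\Psi_\theta(y_1,\dots,y_4)=\mathbb E\Big[F(\gamma(y_1),\dots,\gamma(y_4))\prod_{i\le j}V(\gamma(y_i))\Big].$$

The expression in brackets is $(s_1/2)$-Hölder in $y$, with constant $\lesssim1$.

Apply (12) with $q=4$ and the function $F(b(I_1),\dots,b(I_4))$. By (15) and Hölder's inequality, replacing each $\mu_V^{x_i}$ by $\gamma_*\bar\nu_g^{x_i}$ changes $\mathbb E\Phi(V)$ by $O(\epsilon)$. The resulting integrand differs from the bracket at $y_i=\beta(x_i)$ by

$$\lesssim\sum_i\big(|b(I_i)-\beta(x_i)|+\delta\big)^{s_1/2}.$$

By (16) and Jensen's inequality, $\mathbb E\Phi(V)=\Psi_\theta(\beta(x_1),\dots,\beta(x_4))+O(\epsilon^{s_1/2})$. Under $\theta_0$ the same holds with $\beta(x)=x$, by (11). So (13) gives

$$|\Psi_\theta(\beta(x_1),\dots,\beta(x_4))-\Psi_{\theta_0}(x_1,\dots,x_4)|\le C\epsilon^{s_1/2}.\tag{17}$$

Let $\bar\gamma=\mathbb E\gamma$, $\bar\gamma_0=\mathbb E\gamma_0$ and $B=\bar\gamma^{-1}\circ\bar\gamma_0$. These three maps have derivatives in $[c,C]$ and bounded $C^{1+\alpha_1}$ norms. Taking $F=b_1$ and $j=0$ in (17) shows that $|\beta(x)-B(x)|\le C\epsilon^{s_1/2}$ for every $x$. Therefore, with $d=\epsilon^{s_1^2/16}$,

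$$|\Psi_\theta(B(x_1),\dots,B(x_4))-\Psi_{\theta_0}(x_1,\dots,x_4)|\le Cd^4,\tag{18}$$

uniformly over admissible $F$, over $j\le2$ and over the points $x_i$.

### Step 5: CLR centering removes the remaining warping

Let $\tilde\gamma=\gamma\circ B$. Given $x_1$ and $x_2$, choose $x_3,x_4\in[0,1]$ with $|x_3-x_1|=|x_4-x_2|=d$. For $i=1,2$, the difference quotient $D_i=|\tilde\gamma(x_{i+2})-\tilde\gamma(x_i)|/d$ satisfies

$$|D_i^\rho-\dot{\tilde\gamma}(x_i)^\rho|+|\log D_i-\log\dot{\tilde\gamma}(x_i)|\lesssim d^{\alpha_1}.$$

The same holds for $\gamma_0$.

First use (18) with $F=\prod_{i\le j}|b_{i+2}-b_i|^\rho$ for $j=1,2$, where $F=1$ if $\rho=0$. Since $(V,\tilde\gamma)=(g+X,B)$, we obtain:

**(a)** The mean and covariance functions of $(g+X,B)$ and of $g_0+X_0$ agree uniformly within $Cd^{\alpha_1}$.

Next let $\ell(u)=\log(\max(|u|,d^2)/d)$. This function is bounded by $\log(1/d)$ and has Lipschitz constant $d^{-2}$. Thus $d^3\ell(b_3-b_1)$ and $d^3\ell(b_3-b_1)\ell(b_4-b_2)$ are admissible. Moreover, $\ell(dD_i)=\log D_i$ unless $D_i<d$. The latter event requires $2H+C>\log(1/d)$, so its probability is smaller than every power of $d$. Now (18) with $j=0$ gives:

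**(b)** The mean and covariance functions of $\log\dot{\tilde\gamma}$ and of $\log\dot\gamma_0$ agree uniformly within $Cd^{\alpha_1}$.

We have $\log\dot{\tilde\gamma}=(\log\dot\gamma)\circ B+\log\dot B$. By CLR centering, $\mathbb E\log\dot\gamma$ and $\mathbb E\log\dot\gamma_0$ are constant functions. So (b) shows that $\log\dot B$ is within $Cd^{\alpha_1}$ of a constant. Since $\int_0^1\dot B=1$,

$$\|\dot B-1\|_\infty+\|B-\mathrm{id}\|_\infty\le Cd^{\alpha_1}.$$

The template $g$, the kernel $C_X$ and the covariance of $\log\dot\gamma$ are bounded and $\tau$-Hölder, with bounded constants. Hence $B$ can be replaced by the identity in (a) and (b) at a cost $Cd^{\alpha_1\tau}$.

Finally, $C_h$ is obtained from the covariance of $\log\dot\gamma$ by centering in each variable, which multiplies supremum distances by at most 4. Thus $\mathcal D(\theta,\theta_0)\le Cd^{\alpha_1\tau}$. This is (7) with $c_*=\eta s_1^2\alpha_1\tau/32$. $\square$

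## D Proofs of Theorems 2 and 3

**Theorem 2.** Given $V_i$, the factors $y_{il}(U_l)$ in Step 3 of the algorithm are independent. Their conditional means are the averages of $V_i$ over the bins, and their conditional fourth moments are $\lesssim N_n^4$.

So on a product of distinct bins, $\mathbb E\hat{\mathcal M}_j$ is the average of $\mathcal M_j^\theta$. The other products have total volume $O(1/N_n)$, and $\mathcal M_j^\theta$ is bounded and $s_1$-Hölder. Hence

$$\|\mathbb E\hat{\mathcal M}_j-\mathcal M_j^\theta\|\le CN_n^{-s_1/2}.$$

The fourth moment bound for i.i.d. averages gives

$$\mathbb E\|\hat{\mathcal M}_j-\mathbb E\hat{\mathcal M}_j\|^4\le\int\mathbb E|\hat{\mathcal M}_j-\mathbb E\hat{\mathcal M}_j|^4\le CN_n^{4M}n^{-2}.$$

By Markov's inequality, this deviation exceeds $1/N_n$ with probability at most $CN_n^{4M+4}n^{-2}\le Cn^{-3/2}$. This proves part 1.

If $\theta_0$ and $\theta$ both lie in $\mathcal C_n$, Theorem 1 gives $\mathcal D(\theta,\theta_0)\le C_0(2\epsilon_n)^{\kappa_0}$. For large $n$ this is at most $n^{-\kappa}$, where

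$$\kappa=\frac{s_1\kappa_0}{64(M+1)}.$$

This proves part 2. The almost sure statement follows from the Borel–Cantelli lemma. $\square$

**Theorem 3.** Consider the joint law of $\theta\sim\Pi$ and the infinite sequence of observations. Let $\mathcal F_n$ be generated by the first $n$ observed curves. Put

$$E_n=\Big\{\max_{j\le M}\|\mathcal M_j^\theta-\hat{\mathcal M}_j\|\ge\epsilon_n\Big\},\qquad F_q=\{\theta\notin\Theta(q,q)\}\cup\bigcup_{n\ge q}E_n.$$

Neither $\hat{\mathcal M}_j$ nor $\epsilon_n$ depends on $R$ or $A$, and almost every $\theta$ lies in some $\Theta(q,q)$. Apply part 1 of Theorem 2 and the Borel–Cantelli lemma conditionally on $\theta$. It follows that $F_q$ decreases to a null event. Hence $P(F_q\mid\mathcal F_\infty)\downarrow0$ almost surely.

Write $\theta_0$ for the realized parameter. Almost surely its template is textured, and $F_q$ fails for all large $q$. Fix such a $q$. For large $n$, Theorem 1 shows that every $\theta\in\Theta(q,q)$ whose moments are within $\epsilon_n$ of the $\hat{\mathcal M}_j$ satisfies $\mathcal D(\theta,\theta_0)\le n^{-\kappa}$.

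The posterior probability in the theorem is therefore at most $P(F_q\mid\mathcal F_n)$ for large $n$. By martingale convergence this tends to $P(F_q\mid\mathcal F_\infty)$. Let $q\to\infty$ and apply Fubini's theorem. $\square$

## E Proof of Theorem 4

Constants may here depend on $g_0$ and $k$. Let $L=2\lceil\log n\rceil$ and $v=\max(s,r)+2\rho$, so that $v\ge1+\alpha$. Put $G=g_0$ if $\rho=0$, and $G(x)=\int_0^xg_0^2$ if $\rho=1/2$. Then $G\in C^v$.

After changing the sign of $g_0$ if necessary, there is a compact interval $J\subset(0,1)$ with midpoint $x_0$ such that, on a neighborhood of $J$, $\dot G>0$, and also $g_0>0$ if $\rho=1/2$.

**Step 1: an analytic family of curves.** Let $\chi$ be smooth, supported in the interior of $J$, and equal to 1 near $x_0$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=0$ and $\dot\zeta(0)=1$. Let $f$ be one of the two functions

$$f_0=0,\qquad f_1(x)=L^{-2v}\zeta(L^2(x-x_0)).$$

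In both cases $\|f\|_v\le C$ and $\|\dot f\|_\infty\to0$. Put $S_z=G+f+z\chi$. Choose a fixed $z_0>0$ so small that, for large $L$, $\operatorname{Re}\dot S_z\ge c$ on $J$ for all complex $|z|\le4z_0$.

For real $|z|\le z_0$, let $\gamma_z=S_z^{-1}\circ G$ on $J$, and let $\gamma_z$ be the identity elsewhere. Then $\|\psi_B(\gamma_z)\|_{v-1}\le C$. The curve $V_z=(g_0,\gamma_z^{-1})$ equals $g_0$ outside $J$. On $J$ it equals $S_z$ if $\rho=0$, and $(\dot S_z)^{1/2}$ if $\rho=1/2$. So $z\mapsto V_z$ extends to a bounded holomorphic map from $\{|z|<4z_0\}$ to the complex-valued continuous functions on $[0,1]$.

**Step 2: matching moments with different CLR means.** For $0\le j\le L$, put mass $2^{1-L}\binom Lj$ at the point $z_0(2j-L)/L$. Let $\pi_0$ consist of the even $j$ and $\pi_1$ of the odd $j$. These are probability measures. They have the same moments of order less than $L$, since an $L$-th finite difference annihilates polynomials of lower degree. Set

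$$w=\int\log\dot\gamma_z\;(\pi_1-\pi_0)(dz).$$

We compare $w(x_0)$ for the two choices of $f$. At an atom $z\ne0$ we have $|z|\ge2z_0/L$. For large $L$, the solution $t$ of $G(t)+z\chi(t)=G(x_0)$ therefore satisfies $|t-x_0|>L^{-2}$. It lies outside the support of $f_1$, so $\dot\gamma_z(x_0)$ is the same for both choices.

The atom $z=0$ has mass at least $1/L$. There, $\log\dot\gamma_z(x_0)$ equals $0$ for $f_0$ and $-\log(1+L^{2-2v}/\dot G(x_0))$ for $f_1$. Hence one of the two choices, which we now fix, satisfies

$$|w(x_0)|\ge cL^{1-2v}.\tag{19}$$

**Step 3: the two parameters.** Define $\gamma^*$ and $\beta$ by

$$\psi_B(\gamma^*)=-\frac1{L-1}\int\psi_B(\gamma_z)\,\pi_0(dz),\qquad\psi_B(\beta)=\frac1L\Big(w-\int_0^1w\Big).$$

For $i=0,1$, let $Q_i$ be the law of a warping that equals $\gamma^*$ with probability $1-1/L$, and otherwise equals $\gamma_z$ with $z\sim\pi_i$. The CLR means of $Q_0$ and $Q_1$ are $0$ and $\psi_B(\beta)$.

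Take $\Lambda_n=Q_0$. Let $\Lambda_n'$ be the law of $\gamma\circ\beta^{-1}$ for $\gamma\sim Q_1$, and let $g_n=(g_0,\beta^{-1})$. By (1), $\Lambda_n'$ is centered. The pair $(g_n,\Lambda_n')$ generates exactly the same curves as $(g_0,Q_1)$.

We check that both parameters lie in $\Theta$. We have $\|\beta^{\pm1}-\mathrm{id}\|_v=O(1/L)$, so the chain rule gives $\limsup_n\|g_n\|_s\le\|g_0\|_s<R$. Under both laws, $H\le C$ always, and $H\le C/L$ with probability at least $1-1/L$. Thus $\mathbb Ee^{H^2/A^2}\to1$.

**Step 4: the templates are separated.** Let $e=\|g_n-g_0\|_\infty$, which we may assume small. The function $G\circ\beta^{-1}$ is built from $g_n$ in the same way as $G$ is built from $g_0$. Hence $\|G\circ\beta-G\|_\infty\le Ce$, and so $|\beta-\mathrm{id}|\le Ce$ on $J$.

Comparing $\dot\beta$ with difference quotients of step $\sqrt e$ gives $|\dot\beta-1|\le Ce^{\alpha_1/2}$ on $J$. On the other hand, $w$ vanishes at the endpoints of $J$. By (19), $\log\dot\beta$ therefore varies by at least $cL^{-2v}$ on $J$. It follows that $e\ge cL^{-4v/\alpha_1}$, and we may take $K_0=4v/\alpha_1+1$.

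**Step 5: the observations are indistinguishable.** Let $p_z$ be the likelihood ratio of one observed curve with signal $V_z$ against pure noise. In both schemes,

$$p_z=\exp\big\{\sigma^{-2}\big(\langle V_z,Y\rangle-\tfrac12\langle V_z,V_z\rangle\big)\big\},$$

where the bilinear pairings are integrals in (W) and sums over the design points in (S).

The Gaussian exponential is an entire function of the signal with values in $L^2$ of the noise law, and it is bounded on bounded sets. By Step 1 and Cauchy's estimates, $p_z=\sum_jc_jz^j$ with $\|c_j\|_{L^1}\le C(3z_0)^{-j}$. The terms with $j<L$ integrate to zero against $\pi_1-\pi_0$. Hence

$$\Big\|\int p_z\,(\pi_1-\pi_0)(dz)\Big\|_{L^1}\le C3^{-L}.$$

The component $\gamma^*$ is common to $Q_0$ and $Q_1$. The total variation distance for $n$ curves is therefore at most $Cn3^{-L}$, which tends to zero. $\square$
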